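# The Critical Condition Number of a Generalized Variational Inequality with a Prescribed Lipschitz Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized variational inequality underlying the split problem of Zhu and Zhu, without assuming any joint monotonicity of the operator $f$ and the transformation $\psi$. Here $\psi$ is a Lipschitz, strongly monotone map of the feasible set onto itself, and $f$ is Lipschitz and strongly monotone with condition number at most $\kappa$. We attach a number $\ell(\psi)\ge1$ to $\psi$ and put $q=\ell(\psi)\sqrt{1-\kappa^{-2}}$. If $q<1$, a projection algorithm converges linearly in any Hilbert space. If $q=1$ and the set is bounded, $O(1/\varepsilon)$ evaluations of $f$ give residual $\varepsilon$.

This limit is exact for every such $\psi$ on every convex body $K\subset\mathbb R^d$. If $q>1$, then on $K^m$ every randomized algorithm needs $2^{\Omega(m)}$ evaluations in the worst case to reach a fixed root-mean-square residual. On $L^2(0,1;K)$, even approximate solutions can fail to exist. Finally, $\ell(\psi)=1$ for all $\psi$ if and only if $K$ is a polytope whose outer facet normals have pairwise nonpositive inner products.

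## 1. Introduction

A split problem asks for a solution of one problem whose image under a given map solves a second problem. Censor, Gibali and Reich [3] treated two variational inequalities joined by a linear map. Zhu and Zhu [20] considered a nonlinear version, which we now recall.

Let $C$ be a closed convex subset of a real Hilbert space $H$. Write $VI(C,g)$ for the set of $x^\dagger\in C$ with
$$\langle g(x^\dagger),x-x^\dagger\rangle\ge0,\quad\forall x\in C.$$
For $\psi:C\to C$, write $VI(C,f,\psi)$ for the solution set of Noor's generalized variational inequality [14],
$$\langle f(x^\dagger),\psi(x)-\psi(x^\dagger)\rangle\ge0,\quad\forall x\in C.\tag{1}$$
The problem of [20] is to find
$$u^\dagger\in\Gamma:=VI(C,f,\psi)\cap\psi^{-1}(VI(C,g)).\tag{2}$$
Theorem 3.4 of [20] gives a strongly convergent method for (2) with a pseudomonotone $g$. It assumes that $\psi$ is strongly monotone, that $\psi(C)=C$, and that for some $\varpi>0$,
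$$\langle f(x)-f(y),\psi(x)-\psi(y)\rangle\ge\varpi\|f(x)-f(y)\|^2,\quad\forall x,y\in C.\tag{3}$$

Joint conditions such as (3) also underlie recent splitting methods for monotone pairs [10]. Another line of work assumes that $f$ and $\psi$ are separately Lipschitz and strongly monotone, and restricts their constants; see [14, 15]. Related conditions for quasi-variational inequalities appear in [13, 19]. If $f$ and $\psi$ have condition numbers $\kappa$ and $\kappa_\psi$, then adding operator angles as in [6] shows that (3) holds whenever
$$\kappa^{-2}+\kappa_\psi^{-2}>1.\tag{4}$$
Conditions of this kind use neither the shape of $C$ nor the requirement $\psi(C)=C$.

This leads us to ask how far (3) can be dropped for a *given* $\psi$ that maps $C$ onto itself. The answer is to replace $\kappa_\psi$ in (4) by the Lipschitz constant $\ell(\psi)\le\kappa_\psi$ of an oblique projection onto $C$. For Lipschitz, strongly monotone $f$ and $\psi$, we prove the following.

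- If $\kappa^{-2}+\ell(\psi)^{-2}>1$, a projection algorithm solves (1) at a linear rate, and hence solves (2) when $\Gamma\ne\emptyset$. If equality holds and $C$ is bounded, (1) is solvable with residual $O(1/n)$ (Theorem 3.3).
- For every $\psi$ on a finite-dimensional convex body and every larger $\kappa$, problem (1) has exponential query complexity on powers of that body (Theorem 3.6). The same holds for (2), already with $g=0$.
- Among full-dimensional closed convex sets in $\mathbb R^d$, the acute-angled polyhedra are exactly those on which $\ell(\psi)=1$ for all $\psi$ (Theorem 3.8). On these sets, which include boxes and orthants, $\psi(C)=C$ forces $VI(C,f,\psi)=VI(C,f)$.

We also compute $\ell(\psi)$ for planar convex bodies. On a regular hexagon it equals $1$ or $2$, however large $\kappa_\psi$ is.

The convergence result is a forward–backward argument. Offsetting a nonmonotone operator by a strongly monotone one is familiar from semimonotone splitting; see, e.g., [1]. Our main contributions, which to our knowledge are new, are the matching lower bound for each individual $\psi$ and the geometric characterization.

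Several tools are borrowed. Oblique projections occur in the Skorokhod problem [4]. The lower bound uses Robinson's normal map [16], the logarithmic spiral map (see John [9]), and the hard fixed point problems of [7, 12, 18]. The acute-angle condition is also known from the theory of isotone projections [8].

## 2. Preliminaries

Throughout, $C\subset H$ is closed and convex and has more than one point. An operator $f:C\to H$ is called

- *$L$-Lipschitz* if $\|f(x)-f(y)\|\le L\|x-y\|$ for all $x,y\in C$;
- *$\mu$-strongly monotone*, where $\mu>0$, if $\langle f(x)-f(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in C$.

The ratio $L/\mu$ is its condition number. Multiplying $f$ by a positive constant does not change (1), so we normalize $L=1$. For $\kappa\ge1$, let $\mathcal F_\kappa(C)$ be the class of $1$-Lipschitz, $\kappa^{-1}$-strongly monotone operators on $C$.

A *link* of $C$ is a $\Lambda$-Lipschitz, $\tau$-strongly monotone map $\psi$ with $\psi(C)=C$. A link is bijective. Its inverse is again a link and is $1/\tau$-Lipschitz.

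The normal cone at $x\in C$ is
$$N_C(x)=\{v\in H:\langle v,z-x\rangle\le0,\ \forall z\in C\}.$$
We have $x=proj_C[y]$ if and only if $y-x\in N_C(x)$. Since a link is onto,
$$x\in VI(C,f,\psi)\iff-f(x)\in N_C(\psi(x)).\tag{5}$$
We measure accuracy by the residual
$$\operatorname{res}_f(x)=\|\psi(x)-proj_C[\psi(x)-f(x)]\|,$$
which vanishes exactly on $VI(C,f,\psi)$.

A *convex body* is a compact convex set $K\subset\mathbb R^d$ with nonempty interior. For a probability space $\Omega$, put
$$K_\Omega=\{x\in L^2(\Omega;\mathbb R^d):x(\omega)\in K\text{ a.e.}\}.$$
We write $K_m$ when $\Omega=\{1,\dots,m\}$ has the uniform measure, and $K_\infty$ when $\Omega=(0,1)$ has Lebesgue measure. Thus $K_m$ is $K^m$ with the root-mean-square norm, and its diameter does not depend on $m$. The projection onto $K_\Omega$ acts pointwise. A link of $K$, applied pointwise, is a link of $K_\Omega$ with the same constants.

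**Lemma 2.1** ([2, 11]). *Let $C$ be bounded and $T:C\to C$ nonexpansive. Then $T$ has a fixed point. For $x_0\in C$, the iteration $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Tx_n$ satisfies*
$$\|x_n-Tx_n\|\le\frac{2\operatorname{diam}C}{n+1}.$$

**Lemma 2.2** (Rubinstein [18, Sections 3–4]; see also [5, Section 1.4]). *There are constants $M_0,\varepsilon_0,c_0>0$ with the following property for all large $m$. Suppose that a randomized algorithm, given the values of any $M_0$-Lipschitz map $B:[0,1]_m\to[0,1]_m$ through an oracle, finds $\xi$ with $\|\xi-B(\xi)\|\le\varepsilon_0$ with probability at least $2/3$. Then it makes at least $2^{c_0m}$ queries in the worst case.*

**Lemma 2.3** (Lin and Sternfeld [12]). *If a convex subset $D$ of a normed space is not totally bounded, then there is a Lipschitz map $B:D\to D$ with $\inf_{\xi\in D}\|\xi-B(\xi)\|>0$.*

A boundary point of a convex set is called *smooth* if its normal cone is a ray.

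**Lemma 2.4** ([17, Theorem 18.8]). *A closed convex subset of $\mathbb R^d$ with nonempty interior is the intersection of its supporting half-spaces at smooth boundary points.*

We also use Rademacher's theorem: a Lipschitz map on an open convex subset of $\mathbb R^d$ is differentiable almost everywhere. Its least Lipschitz constant is the essential supremum of the norm of its derivative.

## 3. Main results

Let $\psi$ be a link of $C$ with constants $\tau$ and $\Lambda$, and let $f\in\mathcal F_\kappa(C)$. Condition (3) is not assumed. Like the method of [20], the following algorithm uses projections onto $C$ and inversions of $\psi$.

**Algorithm 3.1.** Fix $x_0\in C$ and an integer $N\ge1$. Set $n=0$.

*Step 1.* Compute $y=x_n-\kappa^{-1}f(x_n)$ and put $u_0=x_n$.

*Step 2.* For $j=0,\dots,N-1$, compute
$$\psi(u_{j+1})=proj_C[\psi(u_j)-\tau(u_j-y)].\tag{6}$$

*Step 3.* Put $x_{n+1}=u_N$, increase $n$ by one, and go back to Step 1.

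To describe Step 2, put $\varepsilon_j=(\Lambda/\tau)(1-\tau^2/\Lambda^2)^{j/2}$ and
$$\sigma(\psi)=\sup\left\{\frac{\langle v,z-x\rangle}{\|z-x\|}:\ x,z\in C,\ x\ne z,\ v\in N_C(\psi(x)),\ \|v\|\le1\right\}.$$
Then $0\le\sigma(\psi)\le1$. Moreover, $\sigma(\psi)=0$ if and only if $N_C(\psi(x))\subset N_C(x)$ for all $x\in C$.

**Proposition 3.2.**

(i) *For each $y\in H$ there is a unique $J(y)\in C$ with $y-J(y)\in N_C(\psi(J(y)))$. The recursion (6) satisfies $\|u_j-J(y)\|\le\varepsilon_j\|u_0-J(y)\|$.*

(ii) *The least Lipschitz constant $\ell=\ell(\psi)$ of $J$ satisfies $1\le\ell\le\Lambda/\tau$.*

(iii) *For each $c>0$ there is $b_c>0$ such that $S_c=I+(c-1)J$ satisfies $\|S_c(y)-S_c(y')\|\ge b_c\|y-y'\|$ for all $y,y'\in H$.*

(iv) *$\ell(\psi)\sqrt{1-\sigma(\psi)^2}\ge1$.*

*Proof.* (i) For $w=\psi(u)$ and $w'=\psi(u')$,
$$\|(w-w')-\tau(u-u')\|^2\le\|w-w'\|^2-\tau^2\|u-u'\|^2\le(1-\tau^2/\Lambda^2)\|w-w'\|^2.$$
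Hence $w\mapsto proj_C[w-\tau(\psi^{-1}(w)-y)]$ is a contraction of $C$. A point $w$ is fixed exactly when $y-\psi^{-1}(w)\in N_C(w)$. Banach's theorem gives both assertions.

(ii) By uniqueness,
$$J(x+v)=x,\quad\forall x\in C,\ v\in N_C(\psi(x)).\tag{7}$$
In particular $J$ is the identity on $C$, so $\ell\ge1$. For $x=J(y)$ and $x'=J(y')$, monotonicity of $N_C$ gives
$$\langle(y-x)-(y'-x'),\psi(x)-\psi(x')\rangle\ge0.$$
Therefore $\tau\|x-x'\|^2\le\Lambda\|y-y'\|\|x-x'\|$.

(iii) We have $S_c(y)/c=J(y)+(y-J(y))/c$, so (7) gives $J(S_c(y)/c)=J(y)$. Thus
$$y=S_c(y)-(c-1)J(S_c(y)/c),$$
and we may take $b_c=(1+|c-1|\ell/c)^{-1}$.

(iv) The case $\sigma(\psi)=0$ follows from (ii). Otherwise, let $v\in N_C(\psi(x))$ be a unit vector, and let $z\in C$ satisfy $t:=\langle v,z-x\rangle>0$. By (7),
$$\|z-x\|^2=\|J(z)-J(x+tv)\|^2\le\ell^2(\|z-x\|^2-t^2).$$
Now take the supremum of $t/\|z-x\|$. ∎

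In what follows,
$$q=\ell(\psi)\sqrt{1-\kappa^{-2}}.$$
Note that $q\le1$ if and only if $\kappa^{-2}+\ell(\psi)^{-2}\ge1$.

**Theorem 3.3.** *Let $\psi$ be a link of $C$ and let $f\in\mathcal F_\kappa(C)$.*

(i) *If $q<1$, then (1) has a unique solution $x^*$. If also $\varepsilon_N\le(1-q)/4$, Algorithm 3.1 satisfies*
$$\|x_n-x^*\|\le\Big(\frac{1+q}2\Big)^n\|x_0-x^*\|.$$
*In particular, it converges to the solution of (2) for every $g$ with $\Gamma\ne\emptyset$.*

(ii) *If $q=1$ and $C$ is bounded, then (1) has a solution. Moreover, $n+1$ evaluations of each of $f$ and $J$ produce a point with residual at most $2(\kappa+1)\operatorname{diam}C/(n+1)$.*

*Proof.* Expanding the square shows that $I-\kappa^{-1}f$ is $\sqrt{1-\kappa^{-2}}$-Lipschitz. Hence $T=J\circ(I-\kappa^{-1}f)$ is a $q$-Lipschitz self-map of $C$. By (5), its fixed point set is $VI(C,f,\psi)$.

(i) The contraction $T$ has a unique fixed point $x^*$. By Proposition 3.2(i),
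$$\|x_{n+1}-x^*\|\le\|Tx_n-x^*\|+\varepsilon_N\|x_n-Tx_n\|\le(q+2\varepsilon_N)\|x_n-x^*\|.$$

(ii) For $x\in C$, the vector $v=\kappa(x-Tx)-f(x)$ lies in $N_C(\psi(Tx))$. Thus $\psi(Tx)=proj_C[\psi(Tx)+v]$, and so
$$\operatorname{res}_f(Tx)\le\|v+f(Tx)\|\le(\kappa+1)\|x-Tx\|.$$
The result follows from Lemma 2.1. ∎

**Remark 3.4.** The algorithm of [20] does not cover the range $q<1$. Take $C=H=\mathbb R^2=\mathbb C$, $\psi(x)=e^{-i\pi/3}x$ and $f(x)=e^{i\pi/3}x$. Then $J=I$, $\kappa=2$ and $q<1$.

Let $g$ and the viscosity map be zero. One step of [20, Algorithm 3.1], with viscosity weight $\varpi_n$, relaxation $\alpha_n<1$ and step size $\zeta_n$, multiplies $x_n$ by
$$1-\alpha_n\varpi_n-\alpha_n(1-\varpi_n)\zeta_ne^{2\pi i/3}.$$
In [20], $\varpi_n\to0$, while $\alpha_n$ and $\zeta_n$ have positive lower limits. So the real part of this factor is positive and has lower limit greater than $1$. The iterates diverge for every $x_0\ne0$.

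We next show that Theorem 3.3 is sharp for each link of a convex body. The following lemma constructs an operator for which a small perturbation $r\xi u$ moves every approximate solution to about $a+r\xi e$.

**Lemma 3.5.** *Let $\psi$ be a link of a convex body $K\subset\mathbb R^d$. Suppose that $q>1$, and let $M>0$. There exist $a\in K$, a unit vector $e$, a vector $u$, and a map $\varphi:\mathbb R^d\to\mathbb R^d$ with the following properties.*

(i) *$\varphi$ is $(1-M\|u\|)$-Lipschitz and $(\kappa^{-1}+M\|u\|)$-strongly monotone.*

(ii) *For every $\eta>0$ there is $r>0$ such that, for all $x\in K$ and $\xi\in[0,1]$,*
$$\|\psi(x)-proj_K[\psi(x)-\varphi(x)+r\xi u]\|\le r^2\ \Longrightarrow\ \|x-a-r\xi e\|\le\eta r.\tag{8}$$

*Proof.* **A singular linearization.** Since $q>1$, Rademacher's theorem gives a point $y_0$ at which $P=DJ(y_0)$ exists, and a vector $h$ with
$$\|h\|<\sqrt{1-\kappa^{-2}}\,\|Ph\|.$$
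Put $a=J(y_0)$, $p=Ph$ and $c=\|p-h\|/\|p\|>0$. The angle $\beta$ between $p$ and $p-h$ is less than $\pi/2$ and satisfies $\sin\beta\le\|h\|/\|p\|$. Hence
$$\cos\beta>\kappa^{-1}.\tag{9}$$

By Proposition 3.2(iii), the matrix $DS_c(y_0)=I+(c-1)P$ is invertible. If $\beta=0$, it would annihilate $h\ne0$. So $\beta>0$, and $p$ and $p-h$ span a plane.

Let $Q_t$ rotate this plane through the angle $t$ and fix its orthogonal complement. Choose the orientation so that $cQ_\beta p=p-h$, and set
$$A_t=I+(cQ_t-I)P.$$
Then $A_0$ is invertible and $A_\beta h=0$. Let $t^*\in(0,\beta]$ be the least $t\geq 0$ for which $A_t$ is singular, and take $k\ne0$ with $A_{t^*}k=0$. Since $k=(I-cQ_{t^*})Pk$, we have $Pk\ne0$. Scale $k$ so that $e=Pk$ is a unit vector.

**Construction of $\varphi$.** By (9), there is $\delta>0$ with
$$\frac{\cos\beta-(M+1)\delta}{1+(M+1)\delta}\ge\kappa^{-1}.\tag{10}$$
Choose $s\in(0,t^*)$ with $\|A_sk\|\le c\delta$, and put
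$$L=c(1+(M+1)\delta),\qquad u=A_sk/L.$$
By compactness, there is $b>0$ such that $\|A_tz\|\ge2b\|z\|$ for all $t\in[0,s]$ and all $z$. Choose $R>0$ so that
$$(c+1)\|J(y)-a-P(y-y_0)\|\le b\|y-y_0\|\quad\text{whenever }\|y-y_0\|\le R.\tag{11}$$
Put $\rho=R/(2c+2)$. Define
$$\theta(z)=\min\{s,\ \delta\log^+(\rho/\|z\|)\},\qquad\theta(0)=s,$$
and
$$\Phi(z)=Q_{\theta(z)}z,\qquad\varphi(x)=\frac{c\,\Phi(x-a)+a-y_0}{L}.$$

The map $\Phi$ is continuous, and it is smooth off two spheres. Off these spheres $\|\nabla\theta(z)\|\|z\|\le\delta$, so $\|D\Phi(z)-Q_{\theta(z)}\|\le\delta$. A segment meets the spheres in finitely many points. Integration along segments therefore shows that $\Phi$ is $(1+\delta)$-Lipschitz and $(\cos\beta-\delta)$-strongly monotone. Since $\|u\|\le c\delta/L$, assertion (i) follows from (10) and the definition of $L$.

**A global estimate.** Consider the normal map
$$G(y)=L\varphi(J(y))+y-J(y)=(y-y_0)+\big(cQ_{\theta(J(y)-a)}-I\big)(J(y)-a).$$
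We distinguish three cases.

- If $\|y-y_0\|\le R$, put $t=\theta(J(y)-a)\in[0,s]$. By (11), $\|G(y)-A_t(y-y_0)\|\le b\|y-y_0\|$. Hence $\|G(y)\|\ge b\|y-y_0\|$.
- If $\|y-y_0\|>R$ and $\|J(y)-a\|<\rho$, then $\|G(y)\|\ge\|y-y_0\|-R/2\ge\frac12\|y-y_0\|$.
- If $\|J(y)-a\|\ge\rho$, then $G(y)=S_c(y)-S_c(y_0)$, and Proposition 3.2(iii) applies.

Consequently,
$$\|G(y)\|\ge\min\{b,\tfrac12,b_c\}\,\|y-y_0\|,\quad\forall y\in\mathbb R^d.\tag{12}$$
Since $\theta=s$ near the origin, we also have
$$G(y)=A_s(y-y_0)+o(\|y-y_0\|)\quad\text{as }y\to y_0.\tag{13}$$

**Proof of (ii).** Let $x$ and $\xi$ satisfy the hypothesis of (8). All estimates below are as $r\to0$, uniformly in such $x$ and $\xi$. Put
$$w=proj_K[\psi(x)-\varphi(x)+r\xi u],\qquad x'=\psi^{-1}(w),\qquad v=\psi(x)-w-\varphi(x)+r\xi u.$$
Then $\|x-x'\|\le r^2/\tau$ and $v\in N_K(\psi(x'))$. For $y=x'+Lv$, (7) gives $J(y)=x'$. Thus
$$G(y)=L\big(\varphi(x')+v\big)=r\xi A_sk+O(r^2).$$
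By (12), $y-y_0=O(r)$. By (13) and the invertibility of $A_s$, it follows that $y-y_0=r\xi k+o(r)$. Hence
$$x=J(y)+O(r^2)=a+r\xi Pk+o(r)=a+r\xi e+o(r).$$
This proves (8) for all sufficiently small $r$. ∎

On $K_\Omega$, the map $J$ acts pointwise, by the uniqueness in Proposition 3.2(i). So $\ell(\psi)$ and $q$ are the same on $K$ and on every $K_\Omega$. In particular, the bounds of Theorem 3.3 on $K_m$ do not depend on $m$.

In the next theorem, an algorithm knows $K,\psi,\kappa,m$ and has unlimited computing power. It learns about $f$ only by evaluating it.

**Theorem 3.6.** *Let $\psi$ be any link of a convex body $K\subset\mathbb R^d$, and let $\kappa$ be such that $q>1$.*

(i) *There is $\varepsilon=\varepsilon(K,\psi,\kappa)>0$ such that the following holds for all large $m$. Suppose that a randomized algorithm finds, for every $f\in\mathcal F_\kappa(K_m)$, a point $x\in K_m$ with $\operatorname{res}_f(x)\le\varepsilon$ with probability at least $2/3$. Then it evaluates $f$ at least $2^{c_0m}$ times in the worst case.*

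(ii) *There is $f\in\mathcal F_\kappa(K_\infty)$ with $\inf_{x\in K_\infty}\operatorname{res}_f(x)>0$.*

*Proof.* Fix $M,\eta>0$, and take $a,e,u,\varphi,r$ from Lemma 3.5. These do not depend on $\Omega$. Define the $1/r$-Lipschitz map $\pi:K_\Omega\to[0,1]_\Omega$ by
$$\pi(x)(\omega)=proj_{[0,1]}\big[\langle x(\omega)-a,e\rangle/r\big].$$
For an $M$-Lipschitz self-map $B$ of $[0,1]_\Omega$, set
$$f_B(x)(\omega)=\varphi(x(\omega))-r\,B(\pi(x))(\omega)\,u.$$
The second term is an $M\|u\|$-Lipschitz function of $x$. By Lemma 3.5(i), $f_B\in\mathcal F_\kappa(K_\Omega)$.

Fix $x\in K_\Omega$, put $\xi=B(\pi(x))$, and let
$$\varrho(\omega)=\|\psi(x(\omega))-proj_K[\psi(x(\omega))-f_B(x)(\omega)]\|.$$
If $\varrho(\omega)\le r^2$, then (8) gives $|\pi(x)(\omega)-\xi(\omega)|\le\eta$. Otherwise this difference is at most $1<\varrho(\omega)/r^2$. Taking $L^2$ norms, we obtain
$$\|\pi(x)-B(\pi(x))\|\le\eta+r^{-2}\operatorname{res}_{f_B}(x).\tag{14}$$

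(i) Take $M=M_0$, $\eta=\varepsilon_0/2$ and $\varepsilon=r^2\varepsilon_0/2$. Each evaluation of $f_B$ costs one evaluation of $B$. By (14), a point $x$ with residual at most $\varepsilon$ yields the $\varepsilon_0$-fixed point $\pi(x)$ of $B$. Lemma 2.2 now gives the bound.

(ii) The set $[0,1]_\infty$ is not totally bounded, since it contains the binary digit functions, which are at mutual distance $1/\sqrt2$. Take $B$ from Lemma 2.3. Let $M$ be its Lipschitz constant and let $\eta=\frac12\inf_\xi\|\xi-B(\xi)\|$. Then (14) gives $\operatorname{res}_{f_B}\ge\eta r^2$ everywhere. ∎

Every instance in (i) has a solution, by Brouwer's theorem applied to $J\circ(I-\kappa^{-1}f)$. The link is weakly continuous there, because the dimension is finite. With $g=0$, these are instances of (2) that satisfy the assumptions of [20] on $C$, $\psi$, $g$ and $\Gamma$. The operator $f$ is even inverse strongly monotone in the ordinary sense. In (ii), the pointwise link need not be weakly continuous.

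It remains to determine which sets have a link with $\ell(\psi)>1$. We construct such links by sliding the boundary along itself.

**Lemma 3.7.** *Let $K\subset\mathbb R^d$ be closed and convex with nonempty interior, and let $p\in\partial K$. Suppose that some unit vector $\nu$ makes an angle less than $\pi/4$ with every nonzero vector of $N_K(p)$. Then either $K$ coincides with a half-space near $p$, or $K$ has a link with $\ell(\psi)>1$.*

*Proof.* Assume $p=0$, and write $(z,t)$ for $z-t\nu$, where $z\perp\nu$. The ray $\{(0,t):t>0\}$ meets the interior of $K$. Otherwise, separation would give a nonzero $v\in N_K(0)$ with $\langle v,\nu\rangle\le0$.

Hence $K$ coincides near $0$ with the epigraph of the convex function $\chi(z)=\min\{t:(z,t)\in K\}$, which is finite near $0$ and has $\chi(0)=0$. If $w\in\partial\chi(0)$, then $w+\nu\in N_K(0)$, so $\|w\|<1$. The set $\partial\chi(0)$ is compact and $\partial\chi$ is upper semicontinuous. Thus there are $\lambda<1$ and $\rho>0$ such that

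- $\chi$ is $\lambda$-Lipschitz on $\{\|z\|\le2\rho\}$;
- $K\cap U=\{(z,t)\in U:t\ge\chi(z)\}$, where $U$ is the open ball of radius $2\rho$ about $0$.

Redefine $\chi$ outside $\{\|z\|\le2\rho\}$ so that it is $\lambda$-Lipschitz on all of $\nu^\perp$. Let $\zeta:\mathbb R^d\to[0,1]$ be $1/\rho$-Lipschitz, equal to $1$ on the ball of radius $\rho$, and equal to $0$ outside $U$.

Suppose that $K$ is not a half-space near $0$. Then $\chi$ is not affine on any neighborhood of $0$. So there are points $z_1,z_2$, arbitrarily close to $0$, at which $\chi$ is differentiable with different gradients. Define
$$\psi(z,t)=\big(z',\,t+\chi(z')-\chi(z)\big),\qquad z'=z+\zeta(z,t)(z_2-z_1).$$
This map is Lipschitz on $\mathbb R^d$. Put $\delta=\|z_2-z_1\|/\rho$, and let $\Delta$ denote the difference between values at two points $x=(z,t)$. Then
$$\|\Delta z'-\Delta z\|\le\delta\|\Delta x\|,\qquad|\Delta(\chi(z')-\chi(z))|\le2\lambda\|\Delta z\|+\delta\|\Delta x\|.$$
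It follows that
$$\langle\Delta\psi,\Delta x\rangle\ge(1-2\delta)\|\Delta x\|^2-2\lambda\|\Delta z\|\,|\Delta t|\ge(1-\lambda-2\delta)\|\Delta x\|^2.$$

Choose $z_1,z_2$ so small that $2\delta<1-\lambda$ and that the points $x_i=(z_i,\chi(z_i))$ have norm less than $\rho$. Then $\psi$ is Lipschitz and strongly monotone, hence a bijection of $\mathbb R^d$. It is the identity outside $U$, so $\psi(U)=U$. It also preserves $t-\chi(z)$. Therefore $\psi(K)=K$.

Finally, $\psi(x_1)=x_2$, and the normal cones at $x_1$ and $x_2$ are the distinct rays generated by $\nabla\chi(z_i)+\nu$. Thus $\sigma(\psi)>0$, and Proposition 3.2(iv) gives $\ell(\psi)>1$. ∎

Call $K$ an *acute-angled polyhedron* if
$$K=\{x:\langle\nu_i,x\rangle\le b_i,\ i\in\mathcal I\}$$
for a finite, possibly empty, family of unit vectors with $\langle\nu_i,\nu_j\rangle\le0$ whenever $i\ne j$. Examples are boxes, orthants, regular simplices, and the cone $\{x_1\le\dots\le x_d\}$.

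**Theorem 3.8.** *For a closed convex set $K\subset\mathbb R^d$ with nonempty interior, the following are equivalent.*

(a) *$K$ is an acute-angled polyhedron.*

(b) *$VI(K,f,\psi)=VI(K,f)$ for every link $\psi$ and every $f:K\to\mathbb R^d$.*

(c) *$\ell(\psi)=1$ for every link $\psi$.*

*Proof.* (a)⇒(b). Suppose that constraint $i$ is active at $x$ but not at $\psi(x)$. Moving in the direction $\nu_i$ increases none of the other constraint functions. So $\psi(x)+t\nu_i\in K$ for some $t>0$. By surjectivity, this point is $\psi(x')$ for some $x'\in K\setminus\{x\}$. Then
$$0<\langle\psi(x')-\psi(x),x'-x\rangle=t\langle\nu_i,x'-x\rangle\le0,$$
a contradiction. Applying the same argument to $\psi^{-1}$, we see that $x$ and $\psi(x)$ have the same active constraints. Hence $N_K(\psi(x))=N_K(x)$, and (5) gives (b).

(b)⇒(c). Taking $f(x)=x-y$ gives $J(y)=proj_K[y]$.

(c)⇒(a). Let $\mathcal N$ be the set of outer unit normals at smooth boundary points. By (c) and Lemma 3.7, $K$ is a half-space near each such point. Fix $\nu\in\mathcal N$, and let $E$ be the supporting hyperplane with outer normal $\nu$. Then $F=K\cap E$ has nonempty interior in $E$. We claim that
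$$proj_E(K)\subset F.\tag{15}$$

Let $p$ be a smooth boundary point of $F$ relative to $E$, with outer unit normal $\mu\perp\nu$. Then
$$\nu\in N_K(p)\subset\mathbb R\nu+\mathbb R_+\mu.$$
The cone $N_K(p)$ contains no line, since $K$ has interior points. So it is a planar sector, possibly a ray, with $\nu$ on one side.

Suppose that its opening is less than $\pi/2$. Lemma 3.7, applied with its bisector, shows that $K$ is a half-space near $p$. Then $p$ is interior to $F$ in $E$, a contradiction. So the opening is at least $\pi/2$, and $\mu\in N_K(p)$. Thus
$$\langle\mu,proj_E[x]-p\rangle=\langle\mu,x-p\rangle\le0,\quad\forall x\in K.$$
Lemma 2.4, applied to $F$ inside $E$, proves (15).

Now let $p'$ be a smooth boundary point of $K$ with unit normal $\nu'\ne\nu$. Then $p'\notin E$, so $proj_E[p']=p'+t\nu$ with $t>0$. This point lies in $K$ by (15), and hence $\langle\nu',\nu\rangle\le0$.

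In particular, distinct elements of $\mathcal N$ are at distance at least $\sqrt2$, so $\mathcal N$ is finite. Lemma 2.4 gives (a). ∎

Combining Theorems 3.3, 3.6 and 3.8, we obtain a dichotomy that depends only on the feasible set.

**Corollary 3.9.** *Let $K\subset\mathbb R^d$ be a convex body.*

(i) *Suppose that $K$ is an acute-angled polyhedron. For every link of $K$ and every $\kappa\ge1$, Algorithm 3.1 with large enough $N$ solves (1) for all $f\in\mathcal F_\kappa(K_m)$ at a linear rate. Neither $N$ nor the rate depends on $m$.*

(ii) *Otherwise, there are a link of $K$ and a finite $\kappa$ for which both conclusions of Theorem 3.6 hold.*

In the plane, the threshold depends only on how far $\psi$ turns the normals.

**Corollary 3.10.** *Let $\psi$ be a link of a convex body $K\subset\mathbb R^2$. Then $\ell(\psi)=(1-\sigma(\psi)^2)^{-1/2}$. Thus Theorem 3.3 applies when $\kappa\sigma(\psi)\le1$, and Theorem 3.6 applies when $\kappa\sigma(\psi)>1$.*

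*Proof.* Write $\sigma=\sigma(\psi)$. By Proposition 3.2(iv), $\sigma<1$, and it suffices to show that $\|DJ\|\le(1-\sigma^2)^{-1/2}$ almost everywhere. In the interior of $K$ we have $DJ=I$, and $\partial K$ is a null set.

Let $y\notin K$ be a point at which $P=DJ(y)$ exists and is nonzero. Put $x=J(y)$ and $v=(y-x)/\|y-x\|$. By (7), $Pv=0$, so the range of $P$ is spanned by a unit vector $e$. The definition of $\sigma$ gives
$$\langle v,J(y+th)-x\rangle\le\sigma\|J(y+th)-x\|$$
for every $h$. Dividing by $t$ and letting $t\downarrow0$, we get $|\langle v,e\rangle|\le\sigma$. In particular, $e$ and $v$ form a basis.

Write $Pe=\lambda e$. By Proposition 3.2(iii), $1+(c-1)\lambda\ne0$ for every $c>0$, which forces $0\le\lambda\le1$. For $h=\alpha e+\beta v$, we conclude that
$$\|Ph\|\le|\alpha|\le\|h\|/\sqrt{1-\sigma^2}.\qquad∎$$

**Example 3.11.** Let $K$ be a regular hexagon whose edge normals point at multiples of $60^\circ$. The sides of its tangent cones at boundary points then point at odd multiples of $30^\circ$. Since $\sigma(\psi)<1$, a nonzero cone $N_K(\psi(x))$ meets the tangent cone at $x$ only at the origin. The least angle between the two cones is attained on their sides, so it is an odd multiple of $30^\circ$.

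Hence $\sigma(\psi)\in\{0,\sqrt3/2\}$ and $\ell(\psi)\in\{1,2\}$. The identity gives $\ell=1$, and Theorem 3.8 shows that $\ell=2$ also occurs. Every link of the hexagon therefore either allows all condition numbers or has critical condition number exactly $2/\sqrt3$.
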